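\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newcommand{\col}{\mathrm{col}}
\newcommand{\mr}[1]{\mathrm{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ltwo}{\ensuremath{\mathcal{L}_2}}
\newcommand{\Fl}{\mathcal{F}_\mathrm{l}}
\newcommand{\xp}{x_\mathrm{p}}
\newcommand{\xk}{x_\mathrm{k}}
\newcommand{\dxp}{\dot{x}_\mathrm{p}}
\newcommand{\dxk}{\dot{x}_\mathrm{k}}
\newcommand{\Xp}{\mathcal{X}_\mathrm{p}}
\newcommand{\Xk}{\mathcal{X}_\mathrm{k}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem Statement}
\newtheorem{rem}{Remark}

\begin{document}

\title{An Averaging Proof of the Tracking Guarantee\\
of Incremental Linear Parameter-Varying Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koelewijn, T\'oth, Nijmeijer and Weiland design a \emph{Linear
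Parameter-Varying} (LPV) output feedback controller for the differential form
of a nonlinear plant with constant input and measurement matrices, and realize
it about a steady-state trajectory. Their main theorem transfers the
\ltwo-gain of the design, certified by a constant quadratic storage function,
to the nonlinear closed loop on an invariant region. We prove this theorem
using only the fundamental theorem of calculus and the Cauchy--Schwarz
inequality. As in the original proof, the design region is convex and the gain
is measured relative to the steady-state trajectory, which can be any feasible
trajectory in that region. Two examples with first-order plants show that
neither condition can be removed. In particular, the theorem is false if it is
read as a bound between two arbitrary responses under one fixed controller.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{onvex} synthesis for \emph{Linear Parameter-Varying} (LPV)
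systems \cite{Apkarian1995} is a common way to obtain controllers for
\emph{Nonlinear} (NL) plants. When the plant itself is written as an LPV
system, the resulting guarantees refer to the origin, and they can be lost
once a reference or a persistent disturbance is applied
\cite{Scorletti2015,Koelewijn2020}. In \cite{Koelewijn2021}, Koelewijn,
T\'oth, Nijmeijer and Weiland therefore apply the synthesis to the
differential form of the plant. They obtain an NL controller by integrating
the synthesized matrices along the segment from a desired steady-state
trajectory to the current state. Their main result,
\cite[Thm.~8]{Koelewijn2021}, says that this controller attains the
\ltwo-gain of the differential design.

The proof in \cite{Koelewijn2021} passes through the differential form of the
NL closed loop. It combines a result on differentiating feedback
interconnections (Thm.~5 there), an embedding result (Thm.~6), a homotopy
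argument for the differential form of the realized controller (Thm.~7), and
the theorem of \cite{Verhoek2023} that differential dissipativity implies
incremental dissipativity (Thm.~4). The discrete-time version in
\cite{Koelewijn2021dt} takes the same route. The realization goes back to
Manchester and Slotine \cite{Manchester2014,Manchester2018}, who treat state
feedback with state-dependent metrics by estimating the energy of minimal
geodesics.

Our contribution is a proof that never differentiates the controller or the
closed loop. Specifically, we (i) observe that the tracking error obeys,
exactly, the average of the differential closed-loop equations along a
segment, (ii) deduce the gain bound by averaging the dissipation inequality,
and (iii) determine how the theorem has to be read. The last point concerns
two conditions that occur in the proof of \cite[Thm.~8]{Koelewijn2021}, but
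not in its wording. The second of the two compared responses is the
steady-state trajectory, and the region is convex, as required by
\cite[Thm.~4]{Koelewijn2021}. We prove the theorem under these two conditions
and no further ones, and we show that it is false if either is dropped.

The tools we use are classical. Averaging a Jacobian along a segment underlies
Demidovich's convergence criterion \cite{Pavlov2004} and global linearization
\cite[Ch.~4]{Boyd1994}. It is applied to passivity in
\cite[Thm.~2.17]{Kawano2019} and to discrete-time dissipativity in
\cite{Koelewijn2024}. The Cauchy--Schwarz step is the one in
\cite[Thm.~4]{Manchester2014}, where it is also remarked that a path integral
controller need not bound the gain between arbitrary solutions. Unlike in the
cited analysis results, the matrix averaged here is in general not the Jacobian of
the system under study. What makes the proof short is that only the plant
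needs a mean value argument, since the controller is an average by definition.

Section~\ref{sec:prelim} recalls the differential design, and
Section~\ref{sec:problem} formulates the claim about its realization.
Section~\ref{sec:main} gives the theorem and its consequences.
Section~\ref{sec:examples} contains the two counterexamples, and
Section~\ref{sec:conclusion} concludes. The proofs are in the appendices and
rely on none of the cited results.

\subsubsection*{Notation}
We write $\mathbb{R}_+=[0,\infty)$, $\norm{\cdot}$ for the Euclidean norm,
$\norm{\cdot}_2$ for the norm of the space $\mathscr{L}_2$ of square
integrable signals on $\mathbb{R}_+$, and $\col(a,b)$ for $a$ stacked on $b$.
Inputs are locally square integrable, and $\mathcal{W}^{\mathbb{R}_+}$ denotes
those with values in $\mathcal{W}$. States are locally absolutely continuous,
and relations between signals hold for almost all $t$.

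\section{Preliminaries}\label{sec:prelim}
\subsection{The plant and its differential form}
The generalized plants covered by \cite[Thm.~8]{Koelewijn2021} are
\begin{equation}\label{eq:P}
P:\left\{\begin{aligned}
\dxp&=f(\xp)+B_\mr{w}w+B_\mr{u}u;\\
z&=h(\xp)+D_\mr{zw}w+D_\mr{zu}u;\\
y&=C_\mr{y}\xp+D_\mr{yw}w;
\end{aligned}\right.
\end{equation}
with state $\xp$, generalized disturbance $w$, control input $u$, performance
output $z$ and measurement $y$. The maps $f$ and $h$ are differentiable on an
open set that contains a compact design region $\Xp$. An LPV embedding
consists of a compact convex set $\mathcal{P}$, a continuous scheduling map
$\psi$ with $\psi(\Xp)\subseteq\mathcal{P}$, and continuous matrix functions
$A$ and $C_\mr{z}$ such that
\begin{equation}\label{eq:embedding}
\frac{\partial f}{\partial\xp}=A\circ\psi,\qquad
\frac{\partial h}{\partial\xp}=C_\mr{z}\circ\psi\qquad\text{on }\Xp .
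\end{equation}
With $p=\psi(\xp)$, the differential form of $P$ is then
\begin{equation}\label{eq:dP}
\delta P:\left\{\begin{aligned}
\delta\dxp&=A(p)\delta\xp+B_\mr{w}\delta w+B_\mr{u}\delta u;\\
\delta z&=C_\mr{z}(p)\delta\xp+D_\mr{zw}\delta w+D_\mr{zu}\delta u;\\
\delta y&=C_\mr{y}\delta\xp+D_\mr{yw}\delta w.
\end{aligned}\right.
\end{equation}

\subsection{The differential closed loop}
A differential controller is an LPV system
\begin{equation}\label{eq:dK}
\delta K:\
\begin{bmatrix}\delta\dxk\\ \delta u\end{bmatrix}
=\Theta(p)\begin{bmatrix}\delta\xk\\ \delta y\end{bmatrix},
\qquad
\Theta=\begin{bmatrix}A_\mr{k}&B_\mr{k}\\ C_\mr{k}&D_\mr{k}\end{bmatrix},
\end{equation}
with $\Theta$ continuous. Put $\delta x=\col(\delta\xp,\delta\xk)$.
Eliminating $\delta u$ and $\delta y$ gives the interconnection
$\Fl(\delta P,\delta K)$ as
\begin{equation}\label{eq:dcl}
\col(\delta\dot x,\delta z)=G(p)\,\col(\delta x,\delta w),
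\end{equation}
where
\begin{multline}\label{eq:G}
G(p)=\begin{bmatrix}A(p)&0&B_\mr{w}\\0&0&0\\C_\mr{z}(p)&0&D_\mr{zw}\end{bmatrix}\\
+\begin{bmatrix}0&B_\mr{u}\\ I&0\\0&D_\mr{zu}\end{bmatrix}\Theta(p)
\begin{bmatrix}0&I&0\\C_\mr{y}&0&D_\mr{yw}\end{bmatrix}.
\end{multline}
Its performance is expressed through dissipativity \cite{Willems1972}.

\begin{defn}[Differential \ltwo-gain stability \cite{Koelewijn2021}]
\label{def:gain}
Let $\gamma\ge0$, and let $V(e)=e^\top Me$ with $M$ symmetric and positive
definite. The loop $\Fl(\delta P,\delta K)$ is \ltwo-gain stable on $\Xp$,
with gain bound $\gamma$ and storage function $V$, if
\begin{equation}\label{eq:diss}
V(\delta x(T))-V(\delta x(0))\le
\int_0^T\!\big(\gamma^2\norm{\delta w}^2-\norm{\delta z}^2\big)\,dt
\end{equation}
for all $T\ge0$ and all solutions of \eqref{eq:dcl} with $p=\psi(\xp)$, where
$\xp$ is any state trajectory of $P$ in $\Xp$.
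\end{defn}

The pointwise form of \eqref{eq:diss} is the bounded real inequality used in
LPV synthesis: for all $\chi\in\Xp$ and all vectors $e,v$,
\begin{equation}\label{eq:brl}
\begin{gathered}
2e^\top Ma+\norm{b}^2\le\gamma^2\norm{v}^2,\\
\text{where }\col(a,b)=G(\psi(\chi))\,\col(e,v).
\end{gathered}
\end{equation}
Integrating \eqref{eq:brl} along a solution of \eqref{eq:dcl} gives
\eqref{eq:diss}. We assume only \eqref{eq:diss}, and recover \eqref{eq:brl} in
the proof.

\section{Problem statement}\label{sec:problem}
Let $\xi^*=(\xp^*,u^*,w^*,z^*,y^*)$ be a solution of \eqref{eq:P}, called the
steady-state trajectory. It need not be constant. For every signal $s$, write
$\Delta s=s-s^*$. The realization of $\delta K$ about $\xi^*$ proposed in
\cite{Koelewijn2021} is
\begin{equation}\label{eq:K}
K:\
\begin{bmatrix}\Delta\dxk\\ \Delta u\end{bmatrix}
=\left(\int_0^1\Theta(p_\lambda)\,d\lambda\right)
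\begin{bmatrix}\Delta\xk\\ \Delta y\end{bmatrix},
\end{equation}
where
\begin{equation}\label{eq:plambda}
p_\lambda=\psi(\xp^*+\lambda\Delta\xp).
\end{equation}
Only the difference $\Delta\xk=\xk-\xk^*$ enters \eqref{eq:K}, so the offset
$\xk^*$ can be chosen freely, for instance as zero.

The closed loop $\Fl(P,K)$ has state $x=\col(\xp,\xk)$. As in
\cite{Koelewijn2021}, its solutions are taken to be unique and defined on
$\mathbb{R}_+$, and $\Fl(P,K)(w,x_0)$ is the output $z$ for input $w$ and
initial state $x_0$. Zero increments solve \eqref{eq:K}. Hence
$x^*=\col(\xp^*,\xk^*)$ is itself a closed-loop solution, and
\begin{equation}\label{eq:target}
z^*=\Fl(P,K)(w^*,x_0^*),\qquad x_0^*=x^*(0).
\end{equation}

\begin{defn}[Invariance \cite{Koelewijn2021}]
A set $\mathcal{X}=\Xp\times\Xk$ is invariant under $\mathcal{W}$ if no
solution of $\Fl(P,K)$ with $x_0\in\mathcal{X}$ and
$w\in\mathcal{W}^{\mathbb{R}_+}$ leaves $\mathcal{X}$.
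\end{defn}

\begin{prob}\label{prob}
For a convex $\Xp$ and an invariant $\mathcal{X}$, show that the bound
$\gamma$ of Definition~\ref{def:gain} also bounds the gain of $\Fl(P,K)$ from
$w-w^*$ to $z-z^*$, whichever steady-state trajectory in $\mathcal{X}$ is
chosen.
\end{prob}

\section{Closed-Loop Performance by Averaging}\label{sec:main}
\subsection{Main concept}
We solve Problem~\ref{prob} in two steps.
\begin{enumerate}
\item \emph{Subtraction} step: The increments of the plant satisfy
\eqref{eq:dP} with its matrices averaged over $p_\lambda$. The controller
\eqref{eq:K} is the same average of \eqref{eq:dK}. Since \eqref{eq:G} contains
no product of two scheduled matrices, closing the loop gives
\begin{equation}\label{eq:avg}
\begin{bmatrix}\Delta\dot x\\ \Delta z\end{bmatrix}
=\int_0^1G(p_\lambda)
\begin{bmatrix}\Delta x\\ \Delta w\end{bmatrix}d\lambda .
\end{equation}
\item \emph{Averaging} step: The left-hand side of \eqref{eq:brl} is convex in
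$(a,b)$. The inequality therefore passes from the integrand of \eqref{eq:avg}
to the integral.
\end{enumerate}

\subsection{The gain bound}
\begin{thm}[Closed-loop gain, cf.\ {\cite[Thm.~8]{Koelewijn2021}}]
\label{thm:main}
Let $\Xp$ be convex, and let $\Fl(\delta P,\delta K)$ be \ltwo-gain stable on
$\Xp$ with gain bound $\gamma$ and storage function $V(e)=e^\top Me$. Let $K$
be the realization \eqref{eq:K} about any solution $\xi^*$ of $P$. Suppose
that $\mathcal{X}=\Xp\times\Xk$ is invariant under $\mathcal{W}$, with
$x_0^*\in\mathcal{X}$ and $w^*\in\mathcal{W}^{\mathbb{R}_+}$. Then, for all
$x_0\in\mathcal{X}$ and $w\in\mathcal{W}^{\mathbb{R}_+}$,
\begin{equation}\label{eq:incdiss}
\tfrac{d}{dt}V(x-x^*)\le\gamma^2\norm{w-w^*}^2-\norm{z-z^*}^2 .
\end{equation}
If moreover $w-w^*\in\mathscr{L}_2$, then
\begin{multline}\label{eq:bound}
\norm{\Fl(P,K)(w,x_0)-\Fl(P,K)(w^*,x_0^*)}_2\\
\le\gamma\norm{w-w^*}_2+\zeta(x_0,x_0^*),
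\end{multline}
with $\zeta(x_0,x_0^*)=\sqrt{V(x_0-x_0^*)}$.
\end{thm}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

Neither $\gamma$ nor the function $\zeta$ depends on $\xi^*$. The set $\Xk$ is
arbitrary, while \cite{Koelewijn2021} takes it open and bounded.

\begin{rem}
The same proof applies when $\gamma^2\norm{v}^2-\norm{b}^2$ is replaced by any
supply function $v^\top Qv+2v^\top Sb+b^\top Rb$ with $R$ negative
semidefinite, because such a function is concave in $b$. It gives
\eqref{eq:incdiss} with that supply function, evaluated at
$(\Delta w,\Delta z)$.
\end{rem}

\subsection{Convergence and arbitrary pairs of responses}
The proof in \cite{Koelewijn2021} also concludes convergence to $\xi^*$. We
obtain this when the bounded real inequality is strict, as is usual in
synthesis.

\begin{cor}[Convergence]\label{cor:conv}
In the setting of Theorem~\ref{thm:main}, let \eqref{eq:brl} be strict
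whenever $(e,v)\neq0$. Then there is an $\alpha>0$, independent of the
trajectories, such that
\begin{multline}\label{eq:iss}
V(\Delta x(t))\le\mr{e}^{-\alpha t}V(\Delta x(0))\\
+\gamma^2\int_0^t\mr{e}^{-\alpha(t-\tau)}\norm{\Delta w(\tau)}^2\,d\tau .
\end{multline}
In particular, if $\Delta w(t)\to0$ as $t\to\infty$, then $\Delta x(t)\to0$
and $\Delta z(t)\to0$.
\end{cor}
\begin{proof}
Given in Appendix~\ref{app:conv}.
\end{proof}

The wording of \cite[Thm.~8]{Koelewijn2021} allows any second response in
place of $\xi^*$. This rests on the claim that \eqref{eq:dcl} is the
differential form of $\Fl(P,K)$. The claim is true if, for example, $\Theta$
is constant, but Section~\ref{sec:ex1} shows that it fails in general.
Whenever it is true, our proof gives the stronger conclusion as well.

\begin{cor}[Arbitrary pairs]\label{cor:pairs}
In the setting of Theorem~\ref{thm:main}, suppose that at each time the
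closed-loop map $(x,w)\mapsto(\dot x,z)$ has Jacobian $G(\psi(\xp))$ at all
$(x,w)$ with $\xp\in\Xp$. Then \eqref{eq:incdiss} and \eqref{eq:bound} hold,
for the same $K$, with the starred response replaced by the response to any
$\tilde x_0\in\mathcal{X}$ and $\tilde w\in\mathcal{W}^{\mathbb{R}_+}$.
\end{cor}
\begin{proof}
Given in Appendix~\ref{app:pairs}.
\end{proof}

\section{Examples}\label{sec:examples}
The following examples show that the two conditions discussed in
Section~\ref{sec:intro} cannot be dropped. Both use $M=I$, $\xk^*=0$,
$\Xk=(-1,1)$ and a decoupled controller state, $\delta\dxk=-\delta\xk$. We
write $e=\col(e_1,e_2)$.

\subsection{Two arbitrary responses}\label{sec:ex1}
Take the plant
\begin{equation}
\dxp=-\xp+\xp^2+u,\qquad z=\xp,\qquad y=w-\xp,
\end{equation}
with $\Xp=\mathcal{P}=[-1,1]$, $p=\xp$ and $A(p)=-1+2p$. The feedback
$\delta u=2p\,\delta y$ cancels the scheduled part of $A$ and leaves
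$\delta\dxp=-\delta\xp+2p\,\delta w$. The left-hand side of \eqref{eq:brl} is
\begin{equation}
4p^2v^2-(e_1-2pv)^2-2e_2^2 .
\end{equation}
So \eqref{eq:brl} holds for $\gamma=2$, and strictly for every $\gamma>2$.

About $\xi^*=0$, the realization \eqref{eq:K} is $u=\xp y$, and the closed
loop is
\begin{equation}
\dxp=(w-1)\xp,\qquad \dxk=-\xk,\qquad z=\xp .
\end{equation}
For $w(t)\in\mathcal{W}=[-1,1]$, neither $|\xp|$ nor $|\xk|$ increases, so
$\mathcal{X}$ is invariant. Theorem~\ref{thm:main} applies and gives
$\norm{z}_2\le2\norm{w}_2+\norm{x_0}$.

Now apply $w=\tilde w\equiv1$ from $x_0=\col(\tfrac12,0)$ and from
$\tilde x_0=0$. The outputs are $z\equiv\tfrac12$ and $\tilde z\equiv0$. Thus
$\norm{z-\tilde z}_2=\infty$ while $\norm{w-\tilde w}_2=0$, and no choice of
$\gamma$ and $\zeta$ extends \eqref{eq:bound} to this pair.

The reason is that the differential of $u=\xp y$ is
$\xp\delta y+y\,\delta\xp$, whereas $\delta K$ prescribes $2\xp\delta y$. The
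two agree when $(\delta\xp,\delta y)$ is a multiple of $(\xp,y)$, that is,
along the segment to the steady-state trajectory. This is the only direction
in which the proof of \cite[Thm.~7]{Koelewijn2021} differentiates.

\subsection{A nonconvex design region}
Take the plant
\begin{equation}
\dxp=\xp-\xp^3+w+u,\qquad z=y=\xp,
\end{equation}
with $\Xp=\{\tfrac56\le|\xp|\le2\}$, $p=\xp^2$, $\mathcal{P}=[\tfrac23,4]$ and
$\delta u=0$. On $\mathcal{P}$ we have $A(p)=1-3p\le-1$. The left-hand side of
\eqref{eq:brl} is therefore at most $-e_1^2+2e_1v\le v^2$, so we can take
$\gamma=1$.

Choose $\xp^*\equiv-1$ and $u^*=w^*\equiv0$, so that $K$ gives $u=0$. For
$w\equiv0$, every plant state in $\Xp$ moves monotonically towards the nearer
of $\pm1$. Hence $\mathcal{X}$ is invariant under $\mathcal{W}=\{0\}$, and all
hypotheses of Theorem~\ref{thm:main} hold except convexity of $\Xp$. The
response $\xp\equiv1$ has $\Delta w\equiv0$ and $\Delta z\equiv2$, which
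violates \eqref{eq:bound}.

\section{Conclusion}\label{sec:conclusion}
For the plants and the controller of \cite{Koelewijn2021}, the tracking error
on a convex design region satisfies an average of the differential closed-loop
equations. A dissipation inequality with constant quadratic storage survives
this averaging, which proves the gain bound relative to the steady-state
trajectory on an invariant set. The bound need not hold between two other
responses of the same closed loop. It does hold there under the Jacobian
condition of Corollary~\ref{cor:pairs}, and finding weaker conditions that can
be imposed during synthesis is a natural next step.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first check \eqref{eq:brl}. By invariance, each $\chi\in\Xp$ is the initial
state of a trajectory of $P$ in $\Xp$. Along it, solve \eqref{eq:dcl} with
$\delta x(0)=e$ and $\delta w\equiv v$. The coefficients are continuous in
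time, so dividing \eqref{eq:diss} by $T$ and letting $T\downarrow0$ gives
\eqref{eq:brl}.

\emph{Subtraction.} Fix a time $t$. Both $\xp$ and $\xp^*$ lie in $\Xp$ by
invariance, and so does the segment between them by convexity. By
\eqref{eq:embedding} and the fundamental theorem of calculus,
\begin{equation*}
\begin{bmatrix}f(\xp)-f(\xp^*)\\ h(\xp)-h(\xp^*)\end{bmatrix}
=\left(\int_0^1\begin{bmatrix}A(p_\lambda)\\ C_\mr{z}(p_\lambda)\end{bmatrix}
d\lambda\right)\Delta\xp .
\end{equation*}
Subtract the equations \eqref{eq:P} of the two trajectories and append
\eqref{eq:K}. The result is \eqref{eq:dP} and \eqref{eq:dK}, with $\Delta$ in
place of $\delta$ and with $A$, $C_\mr{z}$, $\Theta$ replaced by their averages
over $\lambda$. As \eqref{eq:G} is affine in $(A,C_\mr{z},\Theta)$, this
yields \eqref{eq:avg}.

\emph{Averaging.} Let $\col(a_\lambda,b_\lambda)$ be the integrand in
\eqref{eq:avg}. The Cauchy--Schwarz inequality gives
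$\norm{\Delta z}^2\le\int_0^1\norm{b_\lambda}^2d\lambda$. Using \eqref{eq:brl}
with $\chi=\xp^*+\lambda\Delta\xp$, $e=\Delta x$ and $v=\Delta w$, we get
\begin{align*}
2\Delta x^\top M\Delta\dot x+\norm{\Delta z}^2
&\le\int_0^1\!\big(2\Delta x^\top Ma_\lambda+\norm{b_\lambda}^2\big)\,d\lambda\\
&\le\gamma^2\norm{\Delta w}^2,
\end{align*}
which is \eqref{eq:incdiss}. Integrating over $[0,T]$, using $V\ge0$ and
letting $T\to\infty$ gives
$\norm{\Delta z}_2^2\le\gamma^2\norm{\Delta w}_2^2+V(\Delta x(0))$. By
\eqref{eq:target} and subadditivity of the square root, this implies
\eqref{eq:bound}.\hfill$\square$

\section{Proof of Corollary~\ref{cor:conv}}\label{app:conv}
The right-hand side of \eqref{eq:brl} minus its left-hand side is continuous
and positive on the compact set $\{\chi\in\Xp,\ \norm{\col(e,v)}=1\}$, and it
is quadratic in $(e,v)$. Hence, for some $\alpha>0$, \eqref{eq:brl} remains
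true with $\alpha V(e)$ added on the left. In the averaging step this term
does not depend on $\lambda$, so
\begin{equation*}
\tfrac{d}{dt}V(\Delta x)+\alpha V(\Delta x)\le\gamma^2\norm{\Delta w}^2 .
\end{equation*}
Multiplying by $\mr{e}^{\alpha t}$ and integrating gives \eqref{eq:iss}. If
$\Delta w\to0$, the right-hand side of \eqref{eq:iss} tends to zero, so
$\Delta x\to0$. Then $\Delta z\to0$ by \eqref{eq:avg}, since $G\circ\psi$ is
bounded on $\Xp$.\hfill$\square$

\section{Proof of Corollary~\ref{cor:pairs}}\label{app:pairs}
Apply the fundamental theorem of calculus to the closed-loop map along the
segment from $(\tilde x(t),\tilde w(t))$ to $(x(t),w(t))$, whose plant
component lies in $\Xp$. This gives \eqref{eq:avg}, with the increments and
\eqref{eq:plambda} taken relative to the second response. The averaging step
of Appendix~\ref{app:main} uses only \eqref{eq:brl} and \eqref{eq:avg}, so it
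applies unchanged.\hfill$\square$

\end{document}
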